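\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cI{\mathcal I}
\def\cD{\mathcal D}
\def\cP{\mathcal P}
\def\cB{\mathcal B}
\def\PP{\mathbb P}

\begin{document}
\title{How Much Can a Large Phase 1 Sample Add?\\ Optimal Rates for Normal Linear Regression Under Two-Phase, Outcome-Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-phase studies, conditional maximum likelihood can be improved by constraints from a working model fitted to the Phase 1 data. We determine how far such improvement can go when the Phase 1 size $n$ is much larger than the Phase 2 size $m$. We consider normal linear regression with one expensive covariate whose coefficient is nonzero, and let $n/m\to\infty$ with $\log\log n=o(\log m)$. Suppose the conditional density of this covariate is supported on a known interval, where it is smooth and bounded away from zero. With $K\sim\log(n/m)/\log\log(n/m)$, the optimal rate is then $\sqrt m\,K$ for every regression coefficient and $\sqrt m\,K^3$ for the error variance. The gain from Phase 1 is therefore unbounded, even for an expensive covariate with no surrogate. We give an explicit estimator that attains the exact local asymptotic minimax bound, allows zero selection probabilities, and does not estimate the covariate density. If the density behaves like a known power $\gamma$ of the distance to each endpoint, the root-$m$ rate can be improved for the coefficients if and only if $\gamma\le1$, and for the variance if and only if $\gamma\le3$.
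\end{abstract}

\section{Introduction}

Biobanks and health registries record outcomes for very many people, while a costly assay can be run on only a few of them. In such a two-phase study, an outcome $Y$ and inexpensive covariates $X$ are observed for $n$ subjects in Phase 1. An expensive covariate $Z$ is observed for about $m$ subjects in Phase 2. Write $R$ for the selection indicator and $\pi(Y,X)$ for the selection probability. The data are $(Y_i,X_i,R_i,R_iZ_i)$, $i=1,\dots,n$, and the target is the parameter of a regression model $f(Y|X,Z;\beta)$.

The conditional maximum likelihood (CML) estimator uses the law of $Y$ given $(X,Z,R=1)$ \cite{LKW}. Che, Han and Lawless \cite{CHL} improve on it with an estimating function $h(Y,X;\theta)$ from a working model for $f(Y|X)$. They turn $h$ into a constraint on the Phase 2 covariates through
\begin{equation}\label{u}
u(X,Z;\beta,\theta)=\frac{\int h(y,X;\theta)f(y|X,Z;\beta)\,dy}{\int\pi(y,X)f(y|X,Z;\beta)\,dy}.
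\end{equation}
When Phase 1 is large enough for $\theta$ to be treated as known, the information rises from the CML value $S$ to $S+J\Omega^{-1}J^T$, where $J$ and $\Omega$ are the mean derivative and the second moment of $u$. In their numerical work the coefficient of $Z$ gains little unless $X$ is a surrogate for $Z$.

This raises two questions. Does $J\Omega^{-1}J^T$ approach a ceiling as the working model is enriched? If not, how much can be obtained from a Phase 1 sample of a given size?

Earlier results do not answer them. Semiparametric efficiency theory for two-phase studies \cite{RHN,BMW,TZL} keeps $m/n$ fixed. Work on external summary information \cite{Qin,CCMC} uses a fixed set of constraints and obtains root-$m$ rates. Hou and Zheng \cite{HZ} also obtain root-$m$ rates, using known Gaussian marginals. Balabdaoui and Chen \cite{BC} add an unmatched sample at a fixed size ratio, but that sample contains covariate values as well as outcomes. Closest in spirit is Chen \cite{Chen}, who shows in parametric exponential families and their mixtures that a massive auxiliary sample can accelerate the estimation of some parameters. Here the covariate distribution is nonparametric, and the optimal rate depends on both sample sizes.

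We answer both questions for normal linear regression with a scalar, bounded expensive covariate having a nonzero effect, under conditions (A1)--(A3) below. The answer depends on how the density of $Z$ behaves at the ends of its support. If $f(Y|X)$ were known, each value of $\beta$ would determine the law of $Z$ given $X$ by deconvolution. Changing $\beta$ would shift, stretch or blur that law, and a sharp edge makes such changes easy to see in Phase 2. A finite Phase 1 sample effectively supplies only the first $K\sim\log(n/m)/\log\log(n/m)$ moments of $Y$ given $X$. We find the best constraint based on these moments. We then show that no estimator has a better rate, or a better constant when that rate exceeds $\sqrt m$.

Several tools are borrowed. Hermite polynomials as unbiased estimators, and moment matching for lower bounds, are used as in \cite{CL,WY}. Weighting by $1/\Pr(R=1|X,Z)$ appears in the pseudoscore method \cite{CCB}. That roughness of a latent density helps to identify the noise level is known in deconvolution \cite{BM}.

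Section 2 constructs the estimator and Section 3 gives the matching lower bound. Section 4 is an illustration by exact calculation, and Section 5 discusses limitations. The proofs are in the Appendix.

\section{The Method With a Growing Working Model}

\subsection{Setting}

Let $W=W(X)$ be the vector of inexpensive regressors, which may include an intercept. Other parts of $X$, such as surrogates, need not enter the regression. Put $v(x,z)=(W(x)^T,z)^T$, $\eta=(\beta_X^T,\beta_Z)^T$ and $\beta=(\eta^T,\sigma^2)^T\in\mathbb R^d$, with true value $\beta_0$. For each $n$, the vectors $(Y_i,X_i,Z_i,R_i)$ are independent and identically distributed. We assume the following.

\begin{itemize}
\item[(A1)] $Y|X,Z\sim N(\eta^Tv(X,Z),\sigma^2)$, with $\sigma^2>0$ and $\beta_Z\ne0$. The vector $W$ is bounded and $E(WW^T)$ is nonsingular.

\item[(A2)] The law $G_x$ of $Z$ given $X=x$ has density $r(x,z)\omega(z)$ on $[-1,1]$, where $\omega(z)=(1-z^2)^\gamma$ and $\gamma>-1$ is known. The unknown function $r$ is bounded away from zero and twice continuously differentiable in $z$. It and these two derivatives are bounded uniformly in $(x,z)$.

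\item[(A3)] $\Pr(R=1|Y,X,Z)=\rho\,w(Y,X)$ is known. The function $w\ge0$ is fixed and bounded, and $\inf_x\int w(y,x)\phi(y)dy>0$, where $\phi$ is the standard normal density. With $m=n\rho$, we have $\rho\to0$, $m\to\infty$ and $\log\log n=o(\log m)$.
\end{itemize}

The basic case is $\gamma=0$, and any known interval can be rescaled to $[-1,1]$. No smoothness in $x$ is required. Condition (A3) allows designs that sample only one or both tails of $Y$. If $w$ is scaled so that $Ew=1$, then $m$ is the expected Phase 2 size.

Define
\[
p_\beta(x,z)=\int w(y,x)f(y|x,z;\beta)dy,\qquad \ell_\beta=\partial\log p_\beta/\partial\beta .
\]
The Phase 2 conditional density of $Y$ is $wf/p_\beta$. Let $s_c$ be its score and $\widetilde\beta$ the CML estimator. A function written without $\beta$ is evaluated at $\beta_0$.

\subsection{Choosing the constraint}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(\omega)$. Let $\cP_k$ be the polynomials in $z$ of degree at most $k$, and let $e_0,e_1,\dots$ be the orthonormal Gegenbauer polynomials, with $e_k(1)>0$. For $k\ge1$ put
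\begin{equation}\label{bk}
\lambda_k=k(k+2\gamma+1),\qquad
b_k=\frac{k+\gamma+1/2}{e_k(1)}
=\left\{\frac{\kappa\,(k+\gamma+1/2)\,k!}{\Gamma(k+2\gamma+1)}\right\}^{1/2},
\end{equation}
where $\kappa=4^\gamma\Gamma(\gamma+1)^2$. We use the degree
\[
K=\lfloor L/\log L\rfloor,\qquad L=\log(n/m),
\]
and the two polynomials of unit norm
\[
Q_1=\frac1{A_1}\sum_{k=1}^Kb_ke_k,\quad
Q_2=\frac1{A_2}\sum_{k=1}^K\lambda_kb_ke_k,\quad\text{where}\quad
A_1^2=\sum_{k=1}^Kb_k^2,\quad A_2^2=\sum_{k=1}^K\lambda_k^2b_k^2 .
\]
The numbers $A_1$ and $A_2$ will be the factors gained over the root-$m$ rate. Since $b_k^2\sim\kappa k^{1-2\gamma}$,
\begin{equation}\label{A}
A_1^2\sim\frac{\kappa K^{2-2\gamma}}{2-2\gamma}\quad(\gamma<1),\qquad
A_2^2\sim\frac{\kappa K^{6-2\gamma}}{6-2\gamma}\quad(\gamma<3).
\end{equation}
Each of these sums is asymptotic to $\kappa\log K$ at its critical value of $\gamma$, and converges above it. Table 1 gives the orders.

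\begin{table}[ht]
\centering
\caption{Order of the factor multiplying $\sqrt m$ in the optimal rate, under (A1)--(A3).}
\medskip
\begin{tabular}{lccccc}
\hline
 & $-1<\gamma<1$ & $\gamma=1$ & $1<\gamma<3$ & $\gamma=3$ & $\gamma>3$\\
\hline
$\beta_X,\beta_Z$\ \ ($A_1$) & $K^{1-\gamma}$ & $\sqrt{\log K}$ & $1$ & $1$ & $1$\\
$\sigma^2$\ \ ($A_2$) & $K^{3-\gamma}$ & $K^2$ & $K^{3-\gamma}$ & $\sqrt{\log K}$ & $1$\\
\hline
\end{tabular}
\end{table}

Let $A=\mathrm{diag}(A_1,\dots,A_1,A_2)$, of size $d\times d$. Call a coordinate of $\beta$ \emph{fast} if its entry in $A$ diverges, and let $\Pi$ be the matrix that selects the fast coordinates. Thus $\Pi$ is the identity if $\gamma\le1$, and $\Pi=(0,\dots,0,1)$ if $1<\gamma\le3$. For $\gamma\le3$ define
\begin{equation}\label{F}
F_\beta(x,z)=\sum_{s=\pm1}p_\beta(x,s)B_{s,\beta}(x,z),\qquad
B_{s,\beta}(x,z)=\Pi\begin{pmatrix}s\,v(x,s)\,Q_1(sz)/\beta_Z\\ Q_2(sz)/(4\beta_Z^2)\end{pmatrix}.
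\end{equation}

For a polynomial $P$ in $z$, let
\[
H_\beta P(y,x)=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\sigma^2}{2\beta_Z^2}\Big)^jP^{(2j)}\Big(\frac{y-\beta_X^TW(x)}{\beta_Z}\Big),\qquad
\cD_\beta P=\begin{pmatrix}vP'/\beta_Z\\ P''/(2\beta_Z^2)\end{pmatrix}.
\]
The operator $H_\beta$ inverts Gaussian smoothing, so that $E_\beta\{H_\beta P(Y,X)|X,Z\}=P(Z)$. Our working function is $h_\beta=H_\beta F_\beta$, a polynomial of degree $K$ in $y$. We compare its Phase 1 average with the corresponding Phase 2 quantity:
\[
\Psi_n(\beta)=\frac1n\sum_{i=1}^nh_\beta(Y_i,X_i)-\frac1m\sum_{i=1}^nR_i\frac{F_\beta(X_i,Z_i)}{p_\beta(X_i,Z_i)} .
\]
This is the sample mean of $h-Ru$, with $u$ as in (\ref{u}). At $\beta_0$ both terms have mean $EF$. This uses only $p>0$, so $w$ may vanish on part of the range of $Y$.

\subsection{The estimator and its asymptotic distribution}

Let $\cD F^T$ be the matrix obtained by applying $\cD$ to each entry of the row $F^T$, and put
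\[
S=E(w\,s_cs_c^T),\qquad J=E(\cD F^T-\ell F^T),\qquad \Omega=E(FF^T/p).
\]
Estimate these matrices by
\[
\widehat S=\frac1m\sum_iR_is_{c,i}s_{c,i}^T,\qquad
\widehat J=\frac1m\sum_iR_i\frac{\cD F_i^T-\ell_iF_i^T}{p_i},\qquad
\widehat\Omega=\frac1m\sum_iR_i\frac{F_iF_i^T}{p_i^2},
\]
where in these three sums every function is evaluated at $\widetilde\beta$. The proposed estimator is
\begin{equation}\label{est}
\widehat\beta=\widetilde\beta+\widehat\Sigma\widehat J\widehat\Omega^{-1}\Psi_n(\widetilde\beta),\qquad
\widehat\Sigma=(\widehat S+\widehat J\widehat\Omega^{-1}\widehat J^T)^{-1}.
\end{equation}
It is a one-step analogue of the constrained estimators in \cite{CHL}, and it is well defined with probability tending to one. For $\gamma>3$ we take $\widehat\beta=\widetilde\beta$.

Write $v_s=v(X,s)$. For $\gamma\le3$ the limiting information is
\begin{equation}\label{I}
\cI=\sum_{s=\pm1}E\left[r(X,s)\,p(X,s)\;\Pi
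\begin{pmatrix}v_sv_s^T/\beta_Z^2& c_\gamma s\,v_s/(4\beta_Z^3)\\[2pt] c_\gamma s\,v_s^T/(4\beta_Z^3)&1/(16\beta_Z^4)\end{pmatrix}\Pi^T\right],
\end{equation}
where $c_\gamma=\sqrt{(1-\gamma)(3-\gamma)}/(2-\gamma)$ for $\gamma\le1$ and $c_\gamma=0$ otherwise. This matrix is positive definite, because $0\le c_\gamma<1$ and $\sum_sE(v_sv_s^T)=2\,\mathrm{diag}\{E(WW^T),1\}$.

\begin{theorem}\label{upper}
Under (A1)--(A3), $\sqrt m\,A(\widehat\beta-\beta_0)=O_p(1)$. If $\gamma\le3$, then
\[
\sqrt m\,\Pi A(\widehat\beta-\beta_0)\xrightarrow{d}N(0,\cI^{-1}),\qquad
\Pi A\widehat\Sigma A\Pi^T\xrightarrow{p}\cI^{-1}.
\]
The same conclusions hold, with centering at $\beta_n$, when the data are generated by $(\beta_n,r_n)$, provided that $\beta_n\to\beta_0$, $r_n\to r$ uniformly, and the bounds in (A2) hold uniformly in $n$.
\end{theorem}

Thus $\widehat\Sigma/m$ gives valid Wald intervals for the fast coordinates. For these coordinates, any estimator with a nondegenerate root-$m$ limit has asymptotic relative efficiency zero. When $\gamma\le1$ this includes $\beta_Z$, even if $X$ is independent of $Z$. The proof also shows that $A^{-1}J\Omega^{-1}J^TA^{-1}\to\Pi^T\cI\Pi$, so the information added by the constraint has no ceiling.

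\section{A Lower Bound for All Estimators}

The estimator (\ref{est}) uses Phase 1 only through one polynomial constraint. To show that nothing is lost asymptotically, we perturb $\beta$ and adjust the covariate density so that slightly more than $K$ moments of $Y$ given $X$ stay exactly unchanged. We match these moments exactly because $n$ may exceed every power of $m$, so that Phase 1 could detect even a second-order discrepancy.

A loss function is called subconvex if it is nonnegative and its sublevel sets are closed, convex and symmetric.

\begin{theorem}\label{lower}
Assume (A1)--(A3), and for $t\in\mathbb R^d$ put $\beta_{n,t}=\beta_0+m^{-1/2}A^{-1}t$. For large $n$ there are functions $r_{n,t}$ satisfying (A2), with $r_{n,0}=r$ and with $r_{n,t}\to r$ uniformly together with two $z$-derivatives, for which the following holds. Let $\PP_{n,t}$ be the law of all the observed data under $(\beta_{n,t},r_{n,t})$, with the law of $X$ unchanged.
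\begin{itemize}
\item[(a)] $\PP_{n,t}$ is contiguous to $\PP_{n,0}$. Hence, if $t_j\neq0$, no estimator of the $j$th coordinate of $\beta$ has error $o_p(m^{-1/2}A_{jj}^{-1})$ under both sequences.
\item[(b)] Let $\gamma\le3$ and write $t=\Pi^T\tau$. For every estimator sequence $T_n$ and every subconvex loss $\mathcal L$,
\[
\sup_{\mathcal T\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal T}\
E_{n,t}\,\mathcal L\{\sqrt m\,\Pi A(T_n-\beta_{n,t})\}\ \ge\ E\,\mathcal L\{N(0,\cI^{-1})\}.
\]
\end{itemize}
\end{theorem}

The last sentence of Theorem \ref{upper} covers these alternatives. Therefore every rate in Table 1 is optimal, and $\widehat\beta$ attains the bound in (b) for every bounded continuous subconvex loss.

\section{An Illustration with a Single Covariate}

Let $Y=\beta_c+\beta_ZZ+\sigma\epsilon$, with $\gamma=0$ and $Ew=1$. Then $rp$ is the density of $Z$ among Phase 2 subjects. By (\ref{I}), the design matters only through the values of this density at the two endpoints. Suppose both values equal $g^*$. From (\ref{A}), (\ref{I}) and $c_0^2=3/4$,
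\[
\sqrt m\,K(\widehat\beta_Z-\beta_Z)\xrightarrow{d}N\Big(0,\frac{4\beta_Z^2}{g^*}\Big),\qquad
\sqrt m\,K^3(\widehat\sigma^2-\sigma^2)\xrightarrow{d}N\Big(0,\frac{192\beta_Z^4}{g^*}\Big).
\]

Low degrees show both the size of the gain and its cost. Take $Z$ uniform, $w=1$ and $\beta_Z=\sigma=1$. Let $P_k$ be the Legendre polynomial scaled so that $EP_k(Z)^2=1$, and let $h_k=HP_k$. For $(\beta_Z,\sigma^2)$ the CML information is $\mathrm{diag}(1/3,1/2)$. Odd degrees inform only the intercept. For even $k\ge2$, knowing $Eh_k$ adds $J_kJ_k^T$ to the information, where $J_k=\sqrt{2k+1}\,(1,k(k+1)/4)^T$. The Hermite expansion gives $\mathrm{Var}(h_k)=\sum_jE\{P_k^{(j)}(Z)^2\}/j!$. These formulas give Table 2.

\begin{table}[ht]
\centering
\caption{A uniform covariate, with the first $k$ moments of $Y$ treated as known.}
\medskip
\begin{tabular}{lcccc}
\hline
 & CML & $k=1$ & $k=2$ & $k=4$\\
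\hline
$m\times$ asymptotic variance for $\beta_Z$ & 3 & 3 & 1.83 & 0.37\\
$\mathrm{Var}(h_k)$ & & 4 & 38.5 & 11290\\
\hline
\end{tabular}
\end{table}

A working function linear in $Y$, the type used in the numerical work of \cite{CHL}, gives no gain for $\beta_Z$ here. Higher moments give a large gain. However, the $k$th constraint has Phase 1 variance $\mathrm{Var}(h_k)/n$ and Phase 2 variance $1/m$. Its mean can be treated as known only when $n/m$ is large compared with the last row of the table.

\section{Discussion}

For any fixed working model, the Phase 1 uncertainty becomes negligible as $n/m\to\infty$. In our setting with $\gamma\le3$, the size of Phase 1 nevertheless continues to determine the optimal rate, because it limits how rich the working model can be. The gain grows slowly, as Table 2 suggests. Our choice of $K$ is an asymptotic one, and we have not studied the finite-sample behavior of (\ref{est}).

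The gain relies on the normal error law, since $H_\beta$ uses its moments up to order $K$. The estimator also uses the support of $Z$ and the exponent $\gamma$, and we have not treated adaptation to them. The lower bound holds with both known. The results do not cover $\beta_Z$ tending to zero, or expensive covariates that are unbounded, discrete or multivariate.

\section{Appendix}

Below, $C$ is a constant that may change from line to line and does not depend on $n$, $x$ or the degree. Fix a closed ball $\cB$ around $\beta_0$ on which $\beta_Z\ne0$ and $\sigma^2>0$.

By (A1) and (A3), each derivative of $p_\beta(x,z)$ in $(\beta,z)$ is bounded uniformly over $\beta\in\cB$, $x$ and $|z|\le1$. The function $p_\beta$ is also bounded away from zero. Indeed, $\inf_x\int_{-T}^Tw(y,x)\phi(y)dy>0$ for large $T$, and $f(y|x,z;\beta)$ is uniformly bounded below for $|y|\le T$. Finally, (A3) gives $L^C=o(\sqrt m)$ for every $C$.

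\subsection{Polynomial calculations}

We use the following classical facts \cite[Sections 4.7 and 7.32]{Sz}. First, $e_k(-z)=(-1)^ke_k(z)$, and $ze_k=a_{k+1}e_{k+1}+a_ke_{k-1}$ with $a_k\to1/2$. Second, the supremum norm $\|e_k\|_\infty$ on $[-1,1]$ grows at most polynomially. Third,
\begin{equation}\label{der}
e_k'=2b_k\sum_{0\le l<k,\ k-l\ \mathrm{odd}}e_l(1)\,e_l .
\end{equation}
This is the summed, orthonormal form of the Gegenbauer identity $(C^\nu_{k+1}-C^\nu_{k-1})'=2(k+\nu)C_k^\nu$ with $\nu=\gamma+1/2$, extended to $\nu=0$ by continuity. The second fact and Markov's inequality give, for $P\in\cP_k$ and $k\ge2$,
\begin{equation}\label{markov}
\|P\|_\infty\le k^C\|P\|,\qquad \|P^{(j)}\|_\infty\le k^{2j}\|P\|_\infty .
\end{equation}
The next three lemmas hold for any sequence of degrees $K\to\infty$. Write $Q_j^s(z)=Q_j(sz)$.

\begin{lemma}\label{conc}
If $A_j\to\infty$, then $\int(1-z)Q_j^2\omega\,dz\to0$. Consequently $\|\{g-g(s)\}Q_j^s\|\to0$ uniformly over functions $g$ with bounded Lipschitz constant. If also $A_i\to\infty$, then $\langle Q_i^s,Q_j^{-s}\rangle\to0$.
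\end{lemma}

\begin{proof}
Write $Q_j=A_j^{-1}\sum_{k=1}^K\chi_ke_k$. The $\chi_k$ are positive, $\chi_{k+1}/\chi_k\to1$, and $\sum\chi_k^2$ diverges. The recurrence gives
\[
\int zQ_j^2\omega\,dz=\frac{\sum_{k=1}^{K-1}2a_{k+1}\chi_k\chi_{k+1}}{\sum_{k=1}^K\chi_k^2}\to1 .
\]
Hence $\|(1-z)Q_j\|\to0$, which gives the second claim. Writing $2=(1-z)+(1+z)$ gives $2|\langle Q_i^s,Q_j^{-s}\rangle|\le\|(1-z)Q_i\|+\|(1-z)Q_j\|\to0$.
\end{proof}

\begin{lemma}\label{edge}
For $P\in\cP_K$, and for $g$ in $C^1[-1,1]$ and $C^2[-1,1]$ respectively,
\begin{align}
\Big|\langle P',g\rangle-A_1\sum_{s=\pm1}s\,g(s)\langle P,Q_1^s\rangle\Big|&\le C\|g\|_{C^1}\|P\|,\label{e1}\\
\Big|\langle P'',g\rangle-\frac{A_2}2\sum_{s=\pm1}g(s)\langle P,Q_2^s\rangle\Big|&\le CA_1\|g\|_{C^2}\|P\|.\label{e2}
\end{align}
\end{lemma}

\begin{proof}
First let $g\in\cP_1$. By (\ref{der}), $\langle e_k',g\rangle=b_k\{g(1)-(-1)^kg(-1)\}$ for $k\ge1$, so the left side of (\ref{e1}) is zero. Now differentiate (\ref{der}), and use $b_le_l(1)=l+\gamma+1/2=(\lambda_{l+1}-\lambda_{l-1})/4$ for $l\ge1$, with $\lambda_0=0$. The sum telescopes to
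\[
\langle e_k'',g\rangle=\tfrac12b_k(\lambda_k-\lambda_{k\bmod2})\{g(1)+(-1)^kg(-1)\}.
\]
The terms with $\lambda_k$ give the main term in (\ref{e2}). By Cauchy--Schwarz, the other terms contribute at most $CA_1\|g\|_\infty\|P\|$.

After subtracting the linear interpolant at $\pm1$, it remains to treat $g$ with $g(\pm1)=0$. In that case
\[
\frac{g(z)}{1-z^2}=-\frac12\sum_{s=\pm1}s\int_0^1g'\{s+\vartheta(z-s)\}d\vartheta .
\]
So $\bar g=(g\omega)'/\omega=g'-2\gamma zg/(1-z^2)$ satisfies $\|\bar g\|_\infty\le C\|g\|_{C^1}$ and $\|\bar g\|_{C^1}\le C\|g\|_{C^2}$. Since $\gamma>-1$, the product $g\omega$ vanishes at $\pm1$. Integration by parts gives $\langle P',g\rangle=-\langle P,\bar g\rangle$, which proves (\ref{e1}). It also gives $\langle P'',g\rangle=-\langle P',\bar g\rangle$. Applying (\ref{e1}) to $\bar g$, and using $A_1\ge b_1>0$, proves (\ref{e2}).
\end{proof}

\begin{lemma}\label{riesz}
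Uniformly in $x$ and $P\in\cP_K$,
\begin{equation}\label{r1}
\Big|A^{-1}\int\cD P\,dG_x\Big|\le C\|P\| .
\end{equation}
If $\gamma\le3$, then with the same uniformity
\begin{equation}\label{r2}
\Pi A^{-1}\int\cD P\,dG_x=\int\frac{PF}p\,dG_x+o(1)\|P\|,
\end{equation}
and moreover $\Omega\to\cI$ and $A^{-1}J\to\Pi^T\cI$.
\end{lemma}

\begin{proof}
Apply (\ref{e1}) to the entries of $vr/\beta_Z$, and (\ref{e2}) to $r/(2\beta_Z^2)$. Since $A_1\le CA_2$, this gives (\ref{r1}).

For $\gamma\le3$ we have $A_1/A_2\to0$. The left side of (\ref{r2}) is therefore $\langle P,\sum_sr(x,s)B_s\rangle+o(1)\|P\|$. Lemma \ref{conc} with $g=r/p$ gives
\[
\sup_x\Big\|\frac{Fr}p-\sum_sr(x,s)B_s\Big\|\to0,
\]
which proves (\ref{r2}). The same display, the bound $\sup_x\|F\|\le C$ and the last claim of Lemma \ref{conc} give
\[
\Omega=\sum_sE\{r(X,s)p(X,s)\langle B_s,B_s^T\rangle\}+o(1).
\]
For $\gamma\le1$ we have $\sum_{k\le K}\lambda_kb_k^2\sim\kappa K^{4-2\gamma}/(4-2\gamma)$, so $\langle Q_1,Q_2\rangle\to c_\gamma$. For $1<\gamma\le3$ only $\|Q_2\|=1$ is needed. Hence $\Omega\to\cI$.

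Taking $P$ in (\ref{r2}) to be the entries of $F$, and using $\Pi A^{-1}E(\ell F^T)\to0$, gives $\Pi A^{-1}J\to\cI$.

When $1<\gamma\le3$, we must also show that the first $d-1$ rows of $J$ tend to zero. Integrating $\int F'vr\omega\,dz$ by parts bounds these rows by $C\int|Q_2|(1-z^2)^{-1}\omega\,dz$. Here $(1-z^2)^{-1}\in L_2(\omega)$, because $\gamma>1$. Split the integral at $z=1-\varepsilon$ and apply Cauchy--Schwarz to each part. The part below $1-\varepsilon$ tends to zero by Lemma \ref{conc}. The other part tends to zero with $\varepsilon$, uniformly in $K$.
\end{proof}

Both theorems use the operator $M_\beta P(x,z)=E_{\beta_0}\{H_\beta P(Y,X)|X=x,Z=z\}$. Put $\alpha_1=(\eta_0-\eta)^Tv/\beta_Z$ and $\alpha_2=(\sigma_0^2-\sigma^2)/(2\beta_Z^2)$. Under $\beta_0$, the argument of $P^{(2j)}$ in $H_\beta P$ is conditionally $N(z+\alpha_1,\sigma_0^2/\beta_Z^2)$. Therefore
\[
M_\beta P=\sum_{j,l\ge0}\frac{\alpha_1^j\alpha_2^l}{j!\,l!}P^{(j+2l)}(z).
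\]
By (\ref{markov}), for $P\in\cP_k$ and $\delta=\beta-\beta_0$ with $\beta\in\cB$ and $|\delta|\le k^{-4}$,
\begin{equation}\label{M}
\sup_x\|M_\beta P-P+\delta^T\cD P\|_\infty\le Ck^C|\delta|^2\|P\| .
\end{equation}

\subsection{Asymptotic distribution of $\widehat\beta$: proof of Theorem \ref{upper}}

\emph{Step 1: the CML estimator.} The density $wf/p_\beta$ is an exponential family with statistic $(Yv^T,-Y^2/2)$ and natural parameter $(\eta^T/\sigma^2,1/\sigma^2)$. The conditional log likelihood is concave in this parameter, and its score at the truth is $O_p(\sqrt m)$.

On $\cB$ these densities are bounded by a fixed multiple of a fixed normal density. So the conditional covariance matrices of $(Y,Y^2)$ are uniformly positive definite. Also $m^{-1}\sum_iR_iv(X_i,Z_i)v(X_i,Z_i)^T$ converges in probability to the positive definite matrix $E(pvv^T)$. Hence $S$ is positive definite. With probability tending to one, the negative Hessian has all eigenvalues at least $m/C$ throughout $\cB$. Concavity now gives $\widetilde\delta:=\widetilde\beta-\beta_0=O_p(m^{-1/2})$.

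\emph{Step 2: the Phase 1 variance.} A polynomial in $\cP_K$ bounded by one on $[-1,1]$ has monomial coefficients bounded by $(1+\sqrt2)^K$. By (\ref{markov}), those of $Q_1$ and $Q_2$ are thus at most $C^K$. With $\epsilon$ an independent standard normal variable and $\mathrm i^2=-1$,
\[
H_\beta z^j=E_\epsilon\{(y-\beta_X^TW+\mathrm i\sigma\epsilon)/\beta_Z\}^j .
\]
Let $\partial$ be any partial derivative in $\beta$ of order $0,\dots,d+1$. On $\cB$ we obtain $|\partial h_\beta|\le C^KE_\epsilon(1+|y|+|\epsilon|)^K$. Since $Y$ is a bounded variable plus a normal one, $E|\partial h_\beta|^2\le(CK)^K$. As $K\le L/\log L$,
\begin{equation}\label{var}
\rho\sup_{\beta\in\cB}E|\partial h_\beta|^2\le e^{-L}L^K(C/\log L)^K\le(C/\log L)^K\to0 .
\end{equation}
It follows that $\sqrt m\,\Psi_n(\beta_0)=\Delta_n+o_p(1)$, where
\begin{equation}\label{Delta}
\Delta_n=-\frac1{\sqrt m}\sum_{i=1}^n\Big(\frac{R_iF_i}{p_i}-\rho\,EF\Big).
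\end{equation}
The terms of $\Delta_n$ are centered and bounded by $K^C/\sqrt m\to0$. Its variance is $\Omega-\rho\,EF\,EF^T\to\cI$. Lindeberg's theorem gives $\Delta_n\xrightarrow{d}N(0,\cI)$.

\emph{Step 3: linearization.} Let $\Psi=E\Psi_n$. By (\ref{M}) and $\sup_x\|F_\beta-F\|\le C|\delta|$, for $|\delta|\le K^{-4}$,
\[
\Psi(\beta_0+\delta)=E(M_\beta F_\beta-F_\beta)+E\{F_\beta(1-p/p_\beta)\}=-J^T\delta+O(K^C|\delta|^2).
\]
By (\ref{markov}) and (\ref{var}), $\sup_{\cB}E|\partial(\Psi_n-\Psi)|^2\le K^C/m$ for each $\partial$ as above. Sobolev's inequality on the fixed ball states that $\sup_\cB|\nabla g|^2\le C\sum_\partial\int_\cB|\partial g|^2$. It gives $\sup_\cB|\nabla(\Psi_n-\Psi)|=O_p(K^C/\sqrt m)$. Hence
\[
\Psi_n(\widetilde\beta)=\Psi_n(\beta_0)-J^T\widetilde\delta+O_p(K^C/m).
\]
The functions averaged in $\widehat J$ and $\widehat\Omega$, and their $\beta$-gradients, are bounded by $K^C$. Those in $\widehat S$ are bounded by $C(1+Y^4)$. By Chebyshev's inequality and Step 1, each of $\widehat J-J$, $\widehat\Omega-\Omega$ and $\widehat S-S$ is $O_p(K^C/\sqrt m)$. In particular,
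\[
\sqrt m\{\Psi_n(\widetilde\beta)+\widehat J^T\widetilde\delta\}=\Delta_n+o_p(1).
\]

\emph{Step 4: conclusion.} From (\ref{est}) and Step 3,
\[
\sqrt m\,A(\widehat\beta-\beta_0)=(A\widehat\Sigma A)\Big[A^{-1}\widehat S\sqrt m\,\widetilde\delta+A^{-1}\widehat J\widehat\Omega^{-1}\{\Delta_n+o_p(1)\}\Big].
\]
By Lemma \ref{riesz}, $A^{-1}\widehat J\widehat\Omega^{-1}\xrightarrow{p}\Pi^T$ and
\[
(A\widehat\Sigma A)^{-1}\xrightarrow{p}V:=\lim A^{-1}SA^{-1}+\Pi^T\cI\Pi .
\]
If $\gamma\le1$, then $V=\cI$. If $1<\gamma\le3$, then $V=\mathrm{diag}(S_{\eta\eta}/\lim A_1^2,\ \cI)$, where $S_{\eta\eta}$ is the $\eta$ block of $S$. In both cases $V$ is invertible, $\Pi V^{-1}=\cI^{-1}\Pi$ and $\Pi A^{-1}\to0$. So the whole vector is $O_p(1)$, and
\[
\sqrt m\,\Pi A(\widehat\beta-\beta_0)=\cI^{-1}\Delta_n+o_p(1),\qquad \Pi A\widehat\Sigma A\Pi^T\xrightarrow{p}\cI^{-1}.
\]
For $\gamma>3$ the matrix $A$ is bounded and Step 1 suffices.

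Every bound above, including those in Lemma \ref{riesz}, is uniform over true values near $\beta_0$ and over functions $r$ obeying fixed bounds in (A2). The matrices $S$ and $\cI$ are continuous in $(\beta,r)$. The proof therefore also applies along the sequences $(\beta_n,r_n)$ in the statement. \qed

\subsection{The least favorable alternatives: proof of Theorem \ref{lower}}

Fix $t$, on which constants may now depend. Put $\beta=\beta_{n,t}$ and $\delta=\beta-\beta_0=O(m^{-1/2})$. Let
\[
N=\big\lceil\{1+(\log L)^{-1/2}\}L/\log L\big\rceil .
\]
Then $N\log(N/C)\ge L\{1+(\log L)^{-1/2}\}\{1-O(\log\log L/\log L)\}$, so
\begin{equation}\label{N}
\rho^{-1}(C/N)^N\to0\qquad\text{for every }C .
\end{equation}
Let $A_{(N)}$ and $F_{(N)}$ be $A$ and $F$ with $N$ in place of $K$. Since $N/K\to1$, we have $A_{(N)}A^{-1}t\to t$.

\emph{Step 1: matching moments.} On $\cP_N$, the inner product $\int P\widetilde P\,p^{-1}dG_x$ has a norm equivalent to $\|\cdot\|$, uniformly in $x$. Define $q=q_x\in\cP_N$ by
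\begin{equation}\label{q}
\int\frac{Pq}p\,dG_x=\int(M_\beta P-P)\,dG_x\qquad\text{for all }P\in\cP_N .
\end{equation}
This is a nonsingular linear system, so $q$ is measurable in $x$. By (\ref{M}), uniformly in $x$ and $P$,
\[
\sqrt m\int\frac{Pq}p\,dG_x=-(A_{(N)}A^{-1}t)^TA_{(N)}^{-1}\int\cD P\,dG_x+o(1)\|P\| .
\]
Taking $P=q$ and using (\ref{r1}) gives
\begin{equation}\label{q1}
\sup_x\|q\|\le C/\sqrt m .
\end{equation}
If $\gamma\le3$ and $t=\Pi^T\tau$, taking $P=\sqrt m\,q+\tau^TF_{(N)}$ and using (\ref{r2}) gives
\begin{equation}\label{q2}
\sup_x\|\sqrt m\,q+\tau^TF_{(N)}\|\to0 .
\end{equation}

Set $r_{n,t}=r(1+q/p)$. Equation (\ref{q}) with $P=1$ shows that $r_{n,t}\omega$ integrates to one. By (\ref{markov}) and (\ref{q1}), $q$ and its first two derivatives tend to zero uniformly. So $r_{n,t}$ satisfies (A2) and converges as stated.

By (\ref{q}), for every $P\in\cP_N$,
\[
E_{n,t}(H_\beta P|X=x)=\int P(1+q/p)\,dG_x=\int M_\beta P\,dG_x=E_{n,0}(H_\beta P|X=x).
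\]
The map $H_\beta$ preserves degree, so $H_\beta P$ ranges over all polynomials in $y$ of degree at most $N$. Hence the first $N$ moments of $Y$ given $X=x$ agree under the two laws.

\emph{Step 2: Phase 1 cannot distinguish the two laws.} Fix $x$. Let $\bar y=E_{n,0}(Y|X=x)$ and $U=(Y-\bar y)/\sigma_0$, and let $g_t$ be the density of $U$ given $X=x$ under the alternative. Given $Z$ as well, $U$ is $N(\nu_t,1+\varepsilon)$, where
\[
\nu_t=(\eta^Tv-\bar y)/\sigma_0,\qquad \varepsilon=\sigma^2/\sigma_0^2-1 .
\]
Here $|\nu_t|\le C$, $|\nu_t-\nu_0|+|\varepsilon|\le C/\sqrt m$ and $\int\nu_0\,dG_x=0$. By Jensen's inequality,
\[
g_0(y)=\phi(y)\int e^{y\nu_0-\nu_0^2/2}dG_x\ge\phi(y)/C .
\]
Let $\mathrm{He}_j$ be the monic Hermite polynomials for the weight $\phi$, and put $\mu_j=\int\mathrm{He}_j(g_t-g_0)$. By Step 1, $\mu_j=0$ for $j\le N$. For $|\varepsilon|<1$ the function $(g_t-g_0)/\phi$ is in $L_2(\phi)$. Parseval's identity then gives
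\[
\int\frac{(g_t-g_0)^2}{g_0}\le C\sum_{j>N}\frac{\mu_j^2}{j!}.
\]
The generating function of the $\mu_j$ is the entire function
\[
\Phi(\zeta)=\sum_j\frac{\mu_j\zeta^j}{j!}=e^{\varepsilon\zeta^2/2}\int e^{\zeta\nu_t}(1+q/p)\,dG_x-\int e^{\zeta\nu_0}dG_x .
\]
By (\ref{q1}), $|\Phi(\zeta)|\le Cm^{-1/2}(1+|\zeta|^2)\exp(C|\zeta|+|\varepsilon||\zeta|^2/2)$. For large $n$ we have $|\varepsilon|\le1/N$. For $j>N$, Cauchy's estimate on the circle $|\zeta|=\sqrt{jN}\le j$ gives
\[
|\mu_j|/j!\le m^{-1/2}C^j(jN)^{-j/2}.
\]
Since $j!\le j^j$, it follows that $\mu_j^2/j!\le m^{-1}(C/N)^j$. Summing and using (\ref{N}),
\begin{equation}\label{chi}
n\sup_x\int\frac{(g_t-g_0)^2}{g_0}\le\rho^{-1}(C/N)^N\to0 .
\end{equation}

\emph{Step 3: the likelihood ratio.} The selection probabilities and the law of $X$ cancel. The likelihood ratio for one subject is therefore
\[
1+\xi=R\,\frac{f(Y|X,Z;\beta)}{f(Y|X,Z;\beta_0)}\Big(1+\frac qp\Big)+(1-R)\frac{g_t(U)}{g_0(U)} .
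\]
Expectations below are under $\PP_{n,0}$, so $E\xi=0$. The chi-square divergence between the two normal densities in this formula is at most $C|\delta|^2$. With (\ref{chi}) and $\Pr(R=1|Y,X,Z)\le C\rho$, this gives
\begin{equation}\label{xi}
nE(\xi-Rq/p)^2\le Cm|\delta|^2+o(1)=C|A^{-1}t|^2+o(1).
\end{equation}
Also $nE(Rq/p)^2=mE(q^2/p)\le C$ by (\ref{q1}). Hence $E(d\PP_{n,t}/d\PP_{n,0})^2=(1+E\xi^2)^n$ is bounded, and contiguity follows from Cauchy--Schwarz.

An estimator that is within $o_p(m^{-1/2}A_{jj}^{-1})$ of the $j$th coordinate of $\beta_0$ under $\PP_{n,0}$ keeps that property under $\PP_{n,t}$. The true coordinate, however, has moved by $t_jm^{-1/2}A_{jj}^{-1}$. This proves (a).

Now let $\gamma\le3$ and $t=\Pi^T\tau$, so that $A^{-1}t\to0$. Put $\xi^\circ=-m^{-1/2}R\,\tau^TF_{(N)}/p$. By (\ref{q2}) and (\ref{xi}), $nE(\xi-\xi^\circ)^2\to0$. Moreover $|\xi^\circ|\le N^C/\sqrt m\to0$, and $nE(\xi^\circ)^2\to\tau^T\cI\tau$ by Lemma \ref{riesz}. Consequently
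\[
\max_i|\xi_i|\xrightarrow{p}0,\qquad \sum_i\xi_i^2\xrightarrow{p}\tau^T\cI\tau,\qquad \sum_i\xi_i=\sum_i(\xi_i^\circ-E\xi^\circ)+o_p(1).
\]
Let $\Delta_{n,N}$ be (\ref{Delta}) with $F_{(N)}$ in place of $F$. Expanding $\sum_i\log(1+\xi_i)$ gives
\[
\log\frac{d\PP_{n,t}}{d\PP_{n,0}}=\tau^T\Delta_{n,N}-\tfrac12\tau^T\cI\tau+o_p(1),\qquad \Delta_{n,N}\xrightarrow{d}N(0,\cI).
\]
These experiments are thus locally asymptotically normal in $\tau$, with nonsingular information $\cI$, and $\sqrt m\,\Pi A(\beta_{n,t}-\beta_0)=\tau$. For such experiments, the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} bounds the local asymptotic minimax risk for $\tau$, under any subconvex loss, from below by the expected loss of $N(0,\cI^{-1})$. This is (b). \qed

\end{document}
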